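# Tight Overhead Bounds for Randomly Scheduled Chunked Codes with Arbitrary Overlaps over Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how small the overhead of a binary chunked code can be made by letting its chunks overlap, when every node picks chunks uniformly at random. The network is a line of $L\ge2$ links with Bernoulli losses, deterministic regular or Poisson transmissions, and success rates bounded away from zero. Let the message size $k$ and the chunk size $\alpha\le k^{1/5}$ satisfy $L\ln k=O(\alpha)$ and $\alpha/\ln k\to\beta\in(2,\infty]$. We prove a lower bound on the overhead and the average overhead of every overlap pattern. We also construct patterns that meet it within any fixed factor $1+\delta$, at coding cost $O(\alpha\log\alpha)$. For a fixed network of capacity $p$ with a unique worst link, the optimum is $(1+o(1))\,\tau(\beta)Hk/(p\alpha)$. Here $H$ is an explicit constant of the network, and $\tau(\beta)$ equals $2$ up to $\beta=4$ and then decreases to $1$. With a linear precode over such a network, chunks of size $(1+o(1))H/\gamma$ are necessary and sufficient for a gap $\gamma\to0$ to the capacity.

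## I. Introduction

Chunked codes (CC) [1] lower the cost of random linear network codes (dense codes) by combining only packets that belong to the same small subset of the message, called a *chunk*. Every node picks a random chunk for each transmission, so no feedback or coordination is needed. The price is an *overhead*: delivering $k$ message vectors over a network of capacity $p$ takes longer than $k/p$.

Heidarzadeh and Banihashemi [2] bounded this overhead from above for disjoint chunks of size $\alpha$ over a line of $L$ links with probabilistic traffic. Their bounds give (i) an overhead of order $k(L\log k/\alpha)^{1/3}$ when $\alpha=\omega(L\log k)$, and (ii) with a precode over a fixed network, a gap $\gamma$ to the capacity when $\alpha$ is of order $\gamma^{-3}\log(1/\gamma)$. For links with unequal parameters, they also stated a bound on the average overhead that decays as $1/\alpha$. They left overlapping chunks open.

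Overlaps were introduced by Silva *et al.* [3] and by Heidarzadeh and Banihashemi (see [4]), and random overlaps were studied over one link in [5]. Tang *et al.* [6] placed the chunks on a regular graph. They derived achievable rates and compared them numerically with the mean rank of a chunk, which bounds the rate from above. BATS codes [7] come close to that bound by using an outer code in place of overlaps. To our knowledge, the literature has no lower bound for all overlap patterns with a matching construction on a network with relays.

In this paper, we give such a pair of bounds for the traffic and the scheduling rule of [2]. They involve one function $\Delta(n)$: the expected number of packets that a chunk wastes when it sends $n$ packets on average over a worst link. Our contributions, for binary codes, $L\ge2$ and success rates bounded away from zero, are as follows.

- Let $\alpha\le k^{1/5}$, $L\ln k=O(\alpha)$ and $\alpha/\ln k\to\beta>2$. The smallest overhead and the smallest average overhead over all patterns are both asymptotic to $(k/p)\Delta(n_*)/n_*$, where $n_*=\alpha/\tau(\beta)$ and $\tau$ is explicit (Theorems 1 and 2). The network may grow with $k$.
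- In this range, an explicit pattern on a weighted hypercube is within any fixed factor $1+\delta$ of the optimum. It is decoded with $O(\alpha+L\log k\log\alpha)$ packet operations per message vector.
- For $\alpha,L\le k^{1/5}$, neither a linear precode nor a non-uniform choice of chunks common to all nodes reduces the overhead below $(1-o(1))(k/p)\Delta(\alpha)/\alpha$ (Theorem 3). For a fixed network, the smallest chunk size that gives a gap $\gamma\to0$ with a precode is asymptotic to $H/\gamma$ if there is one worst link, and to $\mu_m^2/\gamma^2$ if there are $m\ge2$ (Theorem 4). Both constants are explicit.

Thus, in this range, $1/\alpha$ is the best possible decay over a fixed network with unequal parameters, and overlaps attain it with no logarithmic factor. Disjoint chunks do not attain it: Section V shows that the average-overhead bound of [2] for unequal parameters does not hold as stated.

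## II. Network Model and Problem Setup

### A. Transmission and Loss Model

The nodes are $v_0,\dots,v_L$, where $L\ge2$, and link $i$ joins $v_{i-1}$ to $v_i$. The source $v_0$ holds $k$ message vectors over $\mathbb F_2$, and the sink $v_L$ must recover them. The links are independent, and successful packets arrive without delay.

With *deterministic regular* transmissions, link $i$ carries one packet per time slot, which succeeds with probability $p_i$. With *Poisson* transmissions, packets are sent at a rate at most one and are lost independently. The successful ones then form a Poisson process, whose rate we also denote by $p_i$.

We assume that $p_0\le p_i\le1$ for a constant $p_0>0$. The capacity is $p=\min_{1\le i\le L}p_i$, and a link with $p_i=p$ is a *worst link*. Unless the network is said to be fixed, $L$ and the $p_i$ may depend on $k$.

### B. Problem Setup

A *pattern of size $\alpha$* is a list of $q$ sets of message vectors, the chunks, which cover the message and have at most $\alpha$ elements each. A message vector is *private* if it lies in exactly one chunk.

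For each transmission, a node picks one of the $q$ chunks uniformly and independently. The source sends a uniformly random linear combination of the message vectors in that chunk. An interior node sends a uniformly random linear combination of the packets that it has received for that chunk, or zero if there are none. Each packet carries its chunk label and its global encoding vector.

The *coding delay* $D$ is the first time at which the packets at the sink determine the message. The *code* consists of all chunk choices and coefficients, and is independent of the traffic. As in [2], the *average coding delay* is $\bar D=\mathbb E[D\mid\text{code}]$. The *overhead* and the *average overhead* are $D-k/p$ and $\bar D-k/p$.

The *coding cost* is the number of packet operations at a node per message vector. As in [2], [4], operations on headers are not counted. We write w.h.p. for "with probability tending to one as $k\to\infty$."

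## III. Poisson Transmissions and Bernoulli Losses

The four theorems of this section hold for both types of transmissions. We prove them here for Poisson transmissions and transfer them in Section IV.

### A. Dense Codes

Each chunk is sent by a dense code. Fix a chunk, and regard its successful packets on the first link as independent unknowns. Let $r_i$ be the dimension of the space of linear forms in these unknowns that $v_i$ has received, and let $r_0=\infty$. These spaces are nested, and an interior node sends a uniform element of its space. Hence a successful packet on link $i$ causes the update

$$r_i\leftarrow r_i+\mathbf 1\{U>2^{\,r_i-r_{i-1}}\},\tag{1}$$

where $U$ is uniform on $(0,1)$ and independent for each packet.

The right-hand side of (1) is at least $r_i$, and is nondecreasing in the integers $r_i$ and $r_{i-1}$. Induction over the links and the packets gives the following *monotonicity*. With the variables $U$ fixed, $r_L$ cannot decrease if packets are added, or if more packets of link $i-1$ precede a given packet of link $i$.

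Let $X_c$ be the value of $r_L$ for chunk $c$ at time $T$. The next lemma is a form of [2, Lemma 1].

**Lemma 1.** *Condition on everything except the coefficients of the source. The encoding vectors of chunk $c$ at the sink span the same space as $X_c$ independent uniform vectors on the coordinates of $c$. These vectors are independent for different chunks.*

*Proof:* The encoding vectors are the rows of a product $PG$. Here $G$ holds the uniform coefficients of the source for chunk $c$, and $P$ is fixed and has rank $X_c$. Keep $X_c$ linearly independent rows of $P$. ∎

Under Poisson transmissions, the chunks evolve independently. Call $n=pT/q$ the *load*, and rescale time so that a chunk runs for time $n$ with rate $\kappa_i=p_i/p\ge1$ on link $i$. The $X_c$ are then independent copies of a variable $X(n)$. We have $X(n)\le N$, where $N\sim\mathrm{Poisson}(n)$ counts the packets of the chunk on a worst link. Define

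$$\Delta(n)=n-\mathbb EX(n).$$

**Lemma 2.** *For every network:*

1. *$\Delta$ is nondecreasing and concave, $\Delta(0)=0$, and $\Delta(1)\ge e^{-1/p_0}$.*
2. *$\Delta(n)\le3\sqrt{nL}$ for $n\ge L$.*
3. *$\Pr\{X(n)\le n-y\}\le\exp(2-y^2/(18nL))$ for $n,y>0$. Also, $\operatorname{Var}X(n)=O(nL)$ with an absolute constant.*
4. *$\mathbb Ez^{X(n)}\le(en/L)^Le^{-(1-z)n}$ for $n\ge L$ and $\frac12\le z\le1$.*

*Proof:* Queueing descriptions of ranks are standard [8], [9]. By (1), the differences $r_{i-1}-r_i$ form a zero range process: site $i-1$, when it holds $g$ particles, passes one to site $i$ at rate $\kappa_i(1-2^{-g})$. Initially, site $0$ holds infinitely many particles and the other sites are empty. For this process, the law of the number of particles beyond site $L-1$ at a given time is a symmetric function of $\kappa_1,\dots,\kappa_L$ [10, Theorem 1.3 and the remark after it]. That number is $r_L$, so we may assume that $\kappa_1=1$.

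The variables $g_i=r_{i-1}-r_i$, $2\le i\le L$, are now queues in tandem, fed by a Poisson process of rate one, and $\Delta(n)=\mathbb E\sum_ig_i(n)$. The service rates increase with the queue lengths, so two ordered copies of the system can be coupled to stay ordered. As the queues start empty, they increase stochastically with time. Hence $\Delta$ is nondecreasing, and $\Delta'(n)=1-\kappa_L\mathbb E(1-2^{-g_L(n)})$ is nonincreasing. Link 2 is silent up to time one with probability $e^{-\kappa_2}$, so $\Delta(1)\ge e^{-\kappa_2}\ge e^{-1/p_0}$. This proves part 1.

Thin the input to a rate $x\le1$ that is smaller than $\kappa_2,\dots,\kappa_L$. By Jackson's theorem [11], the stationary queues are independent, and $\Pr\{g_i=g\}$ is proportional to $(x/\kappa_i)^g/\prod_{j=1}^g(1-2^{-j})$. Euler's identity states that

$$\sum_{g\ge0}\frac{u^g}{\prod_{j=1}^g(1-2^{-j})}=\prod_{j\ge0}\frac1{1-2^{-j}u}.$$

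So the stationary population $Q_x$ is a sum of independent geometric variables with ratios $xu_{ij}$, where $u_{ij}=2^{-j}/\kappa_i$, $2\le i\le L$ and $j\ge0$. In particular,

$$\mathbb EQ_x=\sum_{i=2}^L\sum_{j\ge0}\frac{x}{2^j\kappa_i-x}.\tag{2}$$

By monotonicity, $X(n)\ge N'-Q'$, where $N'\sim\mathrm{Poisson}(xn)$ and $Q'$ is stochastically at most $Q_x$. Therefore $\Delta(n)\le(1-x)n+L/(1-x)+L$. Taking $1-x=\sqrt{L/n}$ proves part 2.

For part 3 we may assume that $y\le n$. Take $x=1-y/(3n)$ and $x'=(1+x)/2$. The Chernoff bound gives $\Pr\{N'\le n-2y/3\}\le e^{-y^2/(18n)}$. Moreover,

$$\mathbb E(x'/x)^{Q_x}=\prod_{i,j}\frac{1-xu_{ij}}{1-x'u_{ij}}\le\prod_{i,j}(1+u_{ij})\le e^{2L-2}.$$

Since $\ln(x'/x)\ge y/(6n)$, we get $\Pr\{Q_x\ge y/3\}\le e^{2L-2-y^2/(18n)}$. Thus $\Pr\{X(n)\le n-y\}\le e^{2L-y^2/(18n)}$. A probability is at most its $L$th root, which gives the stated tail. This tail and $X(n)\le N$ give $\mathbb E(X(n)-n)^2=O(nL)$.

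For part 4, let $z<1$ and $f_i(t)=\mathbb Ez^{r_i(t)}$, so that $f_0=0$. Since $\kappa_i\ge1$ and $2^{-g}\le z^g$,

$$f_i'=-\kappa_i(1-z)\,\mathbb E\big[z^{r_i}(1-2^{r_i-r_{i-1}})\big]\le-(1-z)(f_i-f_{i-1}).$$

By induction, $f_i(t)\le e^{-(1-z)t}\sum_{j<i}t^j/j!$. Finally, $\sum_{j<L}n^j/j!\le(en/L)^L$ for $n\ge L$. ∎

By part 1, $\Delta(n)/n$ is nonincreasing, and $\Delta(n')\sim\Delta(n)$ whenever $n'\sim n$. To evaluate $\Delta$, let $B_1,B_2,\dots$ be independent standard Brownian motions, and define

$$H=\sum_{i:\,p_i>p}\ \sum_{j\ge0}\frac{p}{2^jp_i-p},\qquad \mu_m=\mathbb E\max_{0=t_0\le\dots\le t_m=1}\sum_{i=1}^m\big(B_i(t_i)-B_i(t_{i-1})\big).$$

This maximum is the tandem-queue functional of Glynn and Whitt [12]. For example, $\mu_2=2/\sqrt\pi$. The terms of $H$ with $j=0$ are the Poisson counterpart of the bounded excess delay found in [9] for an infinite field.

**Lemma 3.** *If the worst link is unique, then $\Delta(n)\le H$, and for a fixed network $\Delta(n)\to H$ as $n\to\infty$. For a fixed network with $m\ge2$ worst links, $\Delta(n)\sim\mu_m\sqrt n$.*

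*Proof:* If the worst link is unique, we may take $x=1$ above. The queues increase stochastically to their stationary law, and (2) equals $H$.

Now let $m\ge2$. Let $N_i(s,t]$ count the packets on link $i$, and let $\Gamma$ be the minimum of $\sum_iN_i(t_{i-1},t_i]$ over $0=t_0\le\dots\le t_L=n$. Iterating $r_i(t)\le r_{i-1}(s)+N_i(s,t]$ gives $X(n)\le\Gamma\le N$.

Let $g=\lceil4\log_2n\rceil$. Except with probability $O(n^{-3})$, every packet sent on a link $i$ while $r_{i-1}-r_i>g$ raises $r_i$. On that event, for $i\ge2$, let $s$ be the supremum of the times up to $t$ at which $r_{i-1}-r_i\le g$. Then $r_i(t)\ge r_{i-1}(s)-g-1+N_i(s,t]$. Iterating gives $X(n)\ge\Gamma-L(g+1)$. Applying the Cauchy–Schwarz inequality on the exceptional event, we obtain $\mathbb E(\Gamma-X(n))=O(\log n)$.

Let $W=\sum_i\sup_{t\le n}|N_i(0,t]-\kappa_it|$. Then $\mathbb EW^2=O(n)$ and $|\Gamma-n|\le2W$. At the minimum defining $\Gamma$, the links with $\kappa_i>1$ receive total time $O(W)$, which is negligible compared with $n$. By Donsker's theorem, $(n-\Gamma)/\sqrt n$ converges in law to the maximum defining $\mu_m$. Its second moment is bounded, so its mean converges too. ∎

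### B. CC with Overlaps: A Lower Bound

In this subsection and the next, we assume that

$$\alpha\le k^{1/5},\qquad L\ln k=O(\alpha),\qquad \alpha/\ln k\to\beta\in(2,\infty].\tag{3}$$

Each chunk wastes $\Delta(n)$ packets, which favors few chunks with a large load. Having few chunks, however, forces many vectors to be private, and no other chunk can help to recover these. The second effect is governed by

$$\varphi(\rho)=\max_{1/2\le z\le1}(1-z+\rho\ln z)=\begin{cases}\frac12-\rho\ln2,&0\le\rho\le\frac12,\\[2pt]1-\rho+\rho\ln\rho,&\frac12\le\rho\le1.\end{cases}$$

This function is convex and strictly decreasing, and $\varphi(1)=0$. Hence $\varphi(2-t)/t$ increases strictly from $0$ to $1/4$ on $1\le t\le2$. Define $\tau=\tau(\beta)$ by

$$\tau=2\ \ (2<\beta\le4),\qquad \beta\,\varphi(2-\tau)=\tau\ \ (4<\beta<\infty),\qquad \tau=1\ \ (\beta=\infty),$$

and let

$$n_*=\frac{\alpha}{\tau},\qquad \eta=\frac kp\cdot\frac{\Delta(n_*)}{n_*}.\tag{4}$$

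By Lemma 2, $\eta=o(k)$ and $\eta=\Omega(k/\alpha)=\Omega(k^{4/5})$.

**Theorem 1.** *Assume (3), and fix $\delta\in(0,1)$. For every sequence of patterns of size $\alpha$, the overhead and the average overhead are larger than $(1-\delta)\eta$ w.h.p.*

*Proof:* Let $T=k/p+(1-\delta)\eta$ and $n=pT/q$. By passing to subsequences, we may treat two cases separately.

*Case 1: $n\le(1+\delta/2)n_*$.* Lemma 2 gives $\Delta(n)/n\ge(1-\delta/2)\Delta(n_*)/n_*$. Hence

$$\mathbb E\sum_cX_c=pT\left(1-\frac{\Delta(n)}n\right)\le k-\frac{\delta p\eta}2.$$

The variance of the sum is $O(kL)=o(\eta^2)$. Decoding requires $\sum_cX_c\ge k$, so $D>T$ w.h.p. by Chebyshev's inequality.

*Case 2: $n>(1+\delta/2)n_*$.* The chunks cover the message, so $1\le q\alpha/k\sim\alpha/n$. We may therefore assume that $q\alpha/k\to\tau_0\in[1,\tau)$. In particular, $\beta$ is finite, $n\sim(\beta/\tau_0)\ln k$ and $q=k^{1-o(1)}$. By the definition of $\tau$, we have $\beta\varphi(2-\tau_0)<\tau_0$. Choose $\rho\in(0,2-\tau_0)$ with $\beta\varphi(\rho)<\tau_0$.

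At least $2k-q\alpha$ vectors are private, which is $(2-\tau_0+o(1))n$ per chunk on average. No chunk has more than $\alpha=O(n)$ of them. Hence $\Omega(q)$ chunks have at least $a=\lceil\rho n\rceil$ private vectors each.

For each such chunk $c$, decoding requires that the $X_c\times a$ matrix of the coefficients of $a$ private vectors has rank $a$. By Lemma 1, this matrix is uniform. If $\rho\ge\frac12$, the requirement fails whenever $N=a-1$. If $\rho<\frac12$, condition on $N=j=\lceil n/2\rceil$. The requirement then fails with probability at least $2^{a-1-j}$, because either the first $a-1$ columns are dependent, or the last column lies in their span with at least this probability. In both cases, Stirling's formula gives a failure probability of at least

$$e^{-n(\varphi(\rho)+o(1))}=k^{-\beta\varphi(\rho)/\tau_0+o(1)}.$$

These failures are independent, and their expected number tends to infinity. So $D>T$ w.h.p.

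*The average overhead.* Let $S_k$ be the time of the $k$th successful packet on a worst link. Then $D\ge S_k$, the variable $S_k$ is independent of the code, and $\mathbb E|S_k-k/p|=O(\sqrt k)$. Thus, for every $x>0$,

$$\bar D-k/p\ \ge\ x\Pr\{D>k/p+x\mid\text{code}\}-O(\sqrt k).\tag{5}$$

Take $x=(1-\delta/2)\eta$. By the first part and Markov's inequality, the conditional probability tends to one in probability. ∎

### C. CC with Overlaps: A Matching Construction

**Theorem 2.** *Assume (3), and fix $\delta\in(0,1)$. There are patterns of size $\alpha$ and a constant $\xi>0$, with $\xi=1$ if $\beta=\infty$, such that:*

1. *the overhead exceeds $(1+\delta)\eta$ with probability $o(k^{-\xi})$;*
2. *the average overhead is at most $(1+\delta)\eta$ w.h.p.;*
3. *whenever its packets determine the message, the sink can decode at cost $O(\alpha+L\log k\log\alpha)$, where the constant may depend on $\delta$.*

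As in [6], the chunks are the vertices of a graph and the shared vectors lie on its edges. Our graph is the product of a clique and a hypercube. The clique repairs the rare chunks that receive very few packets, and the hypercube evens out the ordinary fluctuations. The hypercube edges carry geometrically fewer vectors from one dimension to the next, which keeps decoding cheap.

*Constants.* If $\beta\le4$, let $\rho=0$ and $s_1=2$. If $\beta>4$, let $s_1=1$, and choose $\rho\in(0,2-\tau)$ with $2-\rho\le(1+\delta/4)\tau$. In both cases $s_1\beta\varphi(\rho)/(2-\rho)>1$. We can therefore choose $0<\varepsilon\le(1-\rho)/8$ and $0<\xi\le1$, with $\xi=1$ if $\beta=\infty$, such that

$$\frac{s_1\beta\,\varphi(\rho+2\varepsilon)}{2-\rho}>1+\xi.\tag{6}$$

Choose an integer $s_0$ with $s_0\varphi(1-2\varepsilon)\ge4$, and let $\sigma=\delta e^{-1/p_0}/10$. Let $K\ge1$ be the absolute constant specified in the proof of Lemma 4. Finally, let $\ell$ be an even constant, sufficiently large in terms of these constants and the one in $L\ln k=O(\alpha)$. All estimates below are for large $k$.

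*The pattern.* Let $\Lambda=L\ln k$ and $n_0=\alpha/(2-\rho)$. Let $J$ be the least integer for which $M=\ell2^J$ is at least $K^2\alpha\Lambda/\sigma^2$. Set

$$w_j=\left\lceil K\sqrt{\frac{\alpha\Lambda}{\ell2^j}}\right\rceil,\qquad w=\sum_{j=1}^Jw_j,\qquad a=\lfloor\rho n_0\rfloor,\qquad b=\left\lfloor\frac{\alpha-a-w}{\ell-1}\right\rfloor.$$

A *block* has $M$ chunks, indexed by $(u,i)$ with $u\in\{0,1\}^J$ and $1\le i\le\ell$. The chunks with the same $u$ form the *cluster* $u$. The block contains the following distinct message vectors:

- $a$ private vectors for each chunk;
- $b$ vectors shared by each pair of chunks in the same cluster;
- $w_j$ vectors shared by each pair $(u,i),(u',i)$ in which $u$ and $u'$ differ exactly in coordinate $j$.

Every chunk has size at most $\alpha$. A block holds $M\nu$ vectors, where $\nu=a+((\ell-1)b+w)/2$. We have $M=O(\alpha^2)$ and $w\le3K\sqrt{\alpha\Lambda/\ell}+J$. Since $\ell$ is large,

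$$w\le\varepsilon n_0,\qquad(\ell-1)b=2(1-\rho)n_0-w+O(1),\qquad\nu=n_0+O(1).\tag{7}$$

Split the message into blocks, and fill the last block with $O(\alpha^3)$ dummy vectors. Deleting the dummy vectors afterwards can only help decoding.

We run the code up to the load $n=\nu+(1+\delta/4)\Delta(n_0)$, which satisfies $n\sim n_0$ by Lemma 2. Since $q\nu=k+O(\alpha^3)$, $\alpha^3=o(\eta)$ and $\Delta(n_0)\le\Delta(n_*)$, the corresponding time is

$$T=\frac{qn}p\le\frac kp+\big((1+\delta/4)^2+o(1)\big)\eta\le\frac kp+\left(1+\frac{2\delta}3\right)\eta.\tag{8}$$

Fix a block. For a set $S$ of its chunks, let $e(S)$ be the number of vectors all of whose chunks lie in $S$. Let $Y_c=\min\{X_c,(1+\varepsilon)n_0\}$, and write $X(S)$ and $Y(S)$ for sums over $S$. We identify a set $F\subseteq\{0,1\}^J$ of clusters with the set of their chunks.

**Lemma 4.** *With probability at least $1-k^{-3}$,*

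$$\sum_{\emptyset\ne F\subseteq\{0,1\}^J}2^{\,e(F)-Y(F)}\le3k^{-3}.$$

*Proof:* Since $X_c\le N$ and $n\sim n_0$, the truncation changes the mean by $o(1)$. Therefore

$$\mathbb EY_c=\nu+(\delta/4-o(1))\Delta(n_0)-o(1)\ge\nu+2\sigma.$$

By part 3 of Lemma 2, the Poisson upper tail and the truncation, $Y_c-\mathbb EY_c$ is sub-Gaussian with variance proxy $O(\alpha L)$, with an absolute constant.

A *cube of level $j$* is a set of $2^j$ clusters obtained by fixing the coordinates after the $j$th. Let $\bar Y_j(u)$ be the average of $Y_c$ over the chunks of the level-$j$ cube containing $u$. By Hoeffding's inequality, there is an absolute constant $K$ for which

$$|\bar Y_j(u)-\mathbb EY_c|\le\frac K6\sqrt{\frac{\alpha\Lambda}{\ell2^j}}\tag{9}$$

fails with probability at most $k^{-4}$ for each cube. There are fewer than $k$ cubes, so assume that (9) holds for all of them. Then the overall average $\bar Y_J$ is at least $\nu+\sigma$.

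We next use the averaging step of dimension-exchange load balancing [13]. The difference $\bar Y_{j-1}(u)-\bar Y_j(u)$ changes sign when coordinate $j$ of $u$ is flipped. It is half the difference of two averages of level $j-1$, so by (9) its absolute value is at most $w_j/4$. Let $\partial_jF$ be the number of hypercube edges in direction $j$ with exactly one end in $F$. When the differences are summed over $u\in F$, only these edges contribute. Telescoping over $j$ gives

$$Y(F)=\ell\sum_{u\in F}\bar Y_0(u)\ge\ell(\nu+\sigma)|F|-\frac\ell4\sum_jw_j\,\partial_jF.$$

By construction, $e(F)=\ell\nu|F|-\frac\ell2\sum_jw_j\,\partial_jF$. Hence

$$Y(F)-e(F)\ge\sigma\ell|F|+\frac\ell4\sum_jw_j\,\partial_jF.\tag{10}$$

The full hypercube contributes at most $2^{-\sigma M}\le k^{-3}$ to the sum. For any other nonempty $F$, call a cube *mixed* if it meets both $F$ and its complement. Let $h\ge1$ be the number of minimal mixed cubes. These cubes are disjoint. One of level $j$ has one half inside $F$ and the other outside, so it contributes $2^{j-1}$ to $\partial_jF$. It therefore adds at least $\frac K8\sqrt{\alpha\Lambda\ell}\ge10\ln k$ to (10).

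Every mixed cube contains a minimal one. So there are at most $Jh$ mixed cubes, and at most $2Jh$ maximal unmixed cubes. The set $F$ is determined by its minimal mixed cubes, with fewer than $2^J$ choices each, and by one bit for each maximal unmixed cube. At most $2^{3Jh}\le k^{3h}$ sets $F$ thus have a given $h$. Their total contribution is at most $\sum_{h\ge1}k^{3h}2^{-10h\ln k}\le2k^{-3}$. ∎

The next lemma handles chunks that do not fill their clusters. For a set $A$ of $s$ chunks of the block, define

$$d_s=a+w+\frac b2\min\{s,\ell/2\},\qquad V_A=2^{\,sd_s-X(A)},\qquad V=\sum_{|A|\ge s_1}V_A.$$

**Lemma 5.** *$\mathbb E\min\{1,V\}=O(k^{-1-\xi})$.*

*Proof:* By (7), and since $\ell$ is large, $d_s\le(\rho+2\varepsilon)n$ for $s\le s_0$. For every $s$, we have $d_s\le(\frac{1+\rho}2+2\varepsilon)n\le(1-2\varepsilon)n$.

For $\frac12\le z\le1$, we have $\min\{1,V_A\}\le z^{X(A)-sd_s}$. There are at most $M^s$ sets of size $s$. Both $M$ and $(en/L)^L$ are $e^{o(n)}$, the latter because $L=o(n)$. Part 4 of Lemma 2, with the best $z$, gives

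$$\sum_{|A|=s}\mathbb E\min\{1,V_A\}\le\exp\big(-sn(\varphi(d_s/n)-o(1))\big),$$

uniformly in $s$. By (6), the terms with $s_1\le s\le s_0$ sum to $O(k^{-1-\xi})$. Since $n\ge\ln k$, the choice of $s_0$ makes the remaining terms sum to at most $k^{-3}$. ∎

*Proof of Theorem 2:* *Part 1.* The block is undecodable exactly when some nonzero $\mathbf v\in\mathbb F_2^{M\nu}$ is orthogonal to all of its received encoding vectors. Let $S$ be the set of chunks on which $\mathbf v$ is nonzero. Then $|S|\ge s_1$, because there are no private vectors when $s_1=2$. At most $2^{e(S)}$ vectors $\mathbf v$ give the same $S$. By Lemma 1,

$$\Pr\{\text{the block is undecodable}\mid(X_c)\}\le\sum_{|S|\ge s_1}2^{\,e(S)-X(S)}.\tag{11}$$

Let $F$ be the set of clusters with more than $\ell/2$ chunks in $S$. Put $B=F\setminus S$ and $A=S\setminus F$. The triple $(F,B,A)$ determines $S$.

Removing $t\le\ell/2-1$ chunks from a full cluster lowers $e(\cdot)$ by at least $ta+bt(\ell-(t+1)/2)$. By (7), the decrease per removed chunk is at least $a+3\ell b/4\ge(1+2\varepsilon)n_0$. On the other hand, each removed chunk lowers $Y(\cdot)$ by at most $(1+\varepsilon)n_0$.

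A chunk of $A$ has at most $\min\{|A|,\ell/2\}$ chunks of $S$ in its cluster, and all of them lie in $A$. So at most $|A|d_{|A|}$ of the vectors counted by $e(S)$ lie in a chunk of $A$. With $V_\emptyset=1$, it follows that

$$2^{\,e(S)-X(S)}\le2^{\,e(F)-Y(F)}\;2^{-\varepsilon n_0|B|}\;V_A.$$

The sum of the middle factor over all $B$ is at most $(1+2^{-\varepsilon n_0})^M\le2$. The sum of $V_A$ over all $A$ is at most $1+V+\sqrt k$. Indeed, $V$ omits the singletons only if $\beta\le4$, and they then contribute at most $M2^{2\varepsilon n}\le\sqrt k$.

The terms of (11) with $F=\emptyset$ sum to at most $V$. On the event of Lemma 4, the whole sum is therefore at most

$$V+6k^{-3}(1+V+\sqrt k)\le2V+k^{-2}.$$

By Lemma 5, a block is undecodable with probability $O(k^{-1-\xi})$. There are $o(k)$ blocks, so $\Pr\{D>T\}=o(k^{-\xi})$. Part 1 follows from (8).

*Part 2.* We first bound the tail of $D$, for both types of transmissions. Fix a chunk and a nonzero vector $\mathbf v$ on its coordinates. If a node is the source, or holds a packet of the chunk that is not orthogonal to $\mathbf v$, then each packet that it sends for the chunk is non-orthogonal to $\mathbf v$ with probability $1/2$. Give the $L$ links consecutive time intervals of length $t/L$. A union bound over the chunks, the vectors and the links yields

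$$\Pr\{D>t\}\le qL\,2^\alpha\exp\left(-\frac{p(t/L-1)}{2q}\right).$$

Since $q=O(k/\alpha)$ and $\alpha\ge\ln k$, the integral of this bound over $t\ge CLk$ is $o(1)$ for a large constant $C$. Hence $\mathbb E(D-T)^+=O(Lk^{1-\xi})$. This is $o(\eta)$: either $\xi=1$, or $\beta$ is finite, in which case $L=O(1)$ and $\eta=\Omega(k/\ln k)$. Markov's inequality and (8) give part 2.

*Part 3.* We use nested dissection [14]. Call a vector a *boundary* vector of a cube if it lies in a chunk inside the cube and in a chunk outside. Call it *interior* if all of its chunks are inside. By the minimality of $J$, the ceiling in $w_j$ costs at most a constant factor. So a cube of level $j$ has at most

$$\ell2^j\sum_{i>j}w_i=O\big(\sqrt{\alpha\Lambda\ell2^j}\big)$$

boundary vectors.

In each cluster, keep a basis of the received equations and apply Gaussian elimination, taking the interior unknowns first. This uses $O((\ell\alpha)^2)$ packet operations, or $O(\alpha)$ per message vector. It leaves independent equations in the boundary unknowns, and hence no more equations than boundary unknowns.

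For $j=1,\dots,J$, merge the equations left by the two halves of each level-$j$ cube, and eliminate in the same way the unknowns that have become interior. Each interior unknown receives a pivot. Otherwise the homogeneous system would have a nonzero solution supported inside the cube, and the message would not be determined. A merge uses $O(\alpha\Lambda\ell2^j)$ packet operations, so each level uses $O(\Lambda)$ per message vector. Back substitution costs no more, and $J=O(\log\alpha)$. ∎

Encoding takes $O(\alpha)$ operations per transmitted packet, since a node needs to store only a basis for each chunk.

### D. CC with Precoding: The Smallest Gap

A CC with precoding (CCP) maps the message, by any $\mathbb F_2$-linear map, to any number of intermediate vectors. It then applies a pattern of size $\alpha$ to these. In the lower bound, we also allow the chunks to be drawn from any time-invariant distribution $(\pi_c)$ common to all nodes. Let

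$$\gamma_\alpha=\Delta(\alpha)/\alpha\le1.$$

**Theorem 3.** *Let $\alpha,L\le k^{1/5}$, where $\alpha$ may be constant, and fix $\delta\in(0,1)$. The overhead and the average overhead of every such CCP are larger than $(1-\delta)\gamma_\alpha k/p$ w.h.p.*

*Proof:* We use the mean-rank argument of [6, Proposition 3]. At time $T$, chunk $c$ has load $n_c=pT\pi_c$ and contributes at most $\min\{X_c,\alpha\}$ to the rank at the sink. We claim that

$$\mathbb E\min\{X_c,\alpha\}\le\frac{n_c}{1+\gamma_\alpha}.$$

This is immediate if $n_c\ge(1+\gamma_\alpha)\alpha$. Otherwise, Lemma 2 gives $\Delta(n_c)/n_c\ge\Delta(\alpha)/((1+\gamma_\alpha)\alpha)=\gamma_\alpha/(1+\gamma_\alpha)$, which proves the claim.

For $T=(1+(1-\delta)\gamma_\alpha)k/p$, the sum $\sum_c\min\{X_c,\alpha\}$ therefore has mean at most $k-\delta\gamma_\alpha k/2$. Its variance is $O(kL)$, while $\gamma_\alpha k=\Omega(k^{4/5})$. Chebyshev's inequality and (5) complete the proof. ∎

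**Theorem 4.** *Fix the network and $\delta\in(0,1)$. For every sufficiently large constant $\alpha$, there is a CCP with uniform choice of chunks and coding cost $O(\alpha)$ whose overhead is at most $(1+\delta)\gamma_\alpha k/p$ w.h.p.*

*Consequently, as $\gamma\to0$, the smallest constant chunk size for which some CCP has $D\le(1+\gamma)k/p$ w.h.p. is $(1+o(1))H/\gamma$ if the worst link is unique, and $(1+o(1))\mu_m^2/\gamma^2$ if there are $m\ge2$ worst links.*

*Proof:* Let $k_0=\alpha^5$. As $\alpha\to\infty$, the pair $(k_0,\alpha)$ satisfies (3) with $\beta=\infty$. Apply Theorem 2 with $\delta/2$. It gives a pattern on $k_0$ vectors that is undecodable with probability at most $\alpha^{-5}$ when the loads of its chunks add up to $(1+(1+\delta/2)\gamma_\alpha)k_0$. Its coding cost is $O(\alpha+\log^2\alpha)=O(\alpha)$.

For every rate $R$, there are binary linear codes that correct a random fraction $(1-R)/2$ of erasures w.h.p., with $O(1)$ operations per symbol [15]. Use one of rate $1-\alpha^{-2}$ as the precode. Permute the intermediate vectors at random, split them into groups of $k_0$, and use the above pattern on each group. The required load is reached by the time

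$$\frac1p\left(\frac k{1-\alpha^{-2}}+O(k_0)\right)\big(1+(1+\delta/2)\gamma_\alpha\big).$$

Since $\gamma_\alpha=\Omega(1/\alpha)$, this is at most $(1+(1+\delta)\gamma_\alpha)k/p$ for large $\alpha$ and then large $k$.

The groups are independent, so w.h.p. at most a fraction $\alpha^{-4}$ of them are undecodable. The precode then recovers the message w.h.p. The last assertion follows from Theorem 3 and Lemma 3. ∎

## IV. Deterministic Regular Transmissions and Bernoulli Losses

With regular transmissions, the chunks compete for time slots and are no longer independent. We avoid this dependence by embedding each type of traffic in the other. Let $\theta=\sqrt k\ln k$.

**Lemma 6.** *Let $L\le k^{1/5}$ and $T\le3k/p$, and let $k$ be large. Run the same coding scheme over the two types of traffic, taken in either order, with the same $p_i$. The runs can be coupled so that the following holds with probability at least $1-k^{-2}$. For every chunk, the space received by the sink up to time $T$ in the first run is contained in the space received up to time $T+7L\theta$ in the second.*

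*Proof:* By Bernstein's inequality, the following event has probability at least $1-k^{-2}$: in both traffics, for all $i$ and all $j\le4k/p$, the $j$th successful packet on link $i$ occurs within $\theta$ of the time $j/p_i$.

Map the $j$th successful packet on link $i$ in the first traffic to the $(j+\lceil5i\theta p_i\rceil)$th in the second. Give each packet and its image the same chunk label and the same variable $U$ in (1). On the above event, every packet on link $i$ up to time $T$ is delayed by an amount in

$$[\,5i\theta-2\theta,\ 5i\theta+2\theta+1/p_0\,].$$

These intervals are disjoint and increase with $i$. So if a packet on link $i-1$ is sent no later than a packet on link $i$, its image is sent strictly earlier than the image of the latter. All images occur by time $T+7L\theta$. By monotonicity, every $X_c$ is at least as large in the second run. By Lemma 1, the received spaces can then be taken to be nested. ∎

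The shift $7L\theta$ is $o(k^{4/5})$, whereas every overhead in Section III is $\Omega(k^{4/5})$. Since $\delta$ is arbitrary, Lemma 6 transfers all the bounds on $D$. The bounds on $\bar D$ follow from these through (5) and the tail bound in the proof of Theorem 2, both of which hold for regular transmissions. This completes the proofs of Theorems 1–4.

## V. Discussion

Table I compares the results with those of [2] for a fixed network. The first two rows assume that $\alpha=\omega(\log k)$ and $\alpha\le k^{1/5}$. The entries of the last column hold up to a factor $1+o(1)$.

**Table I. Comparison of chunked codes over a fixed line network**

| Quantity | Success parameters | Bound of [2], disjoint chunks | Optimum with overlaps |
|---|---|---|---|
| Overhead divided by $k/p$ | $m\ge2$ worst links | $O((\log k/\alpha)^{1/3})$ | $\mu_m/\sqrt\alpha$ |
| Overhead divided by $k/p$ | Unequal | $O((\log k/\alpha)^{1/3})$ | $H/\alpha$ |
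| Chunk size for gap $\gamma$, with precoding | $m\ge2$ worst links | $O(\gamma^{-3}\log(1/\gamma))$ | $\mu_m^2/\gamma^2$ |
| Chunk size for gap $\gamma$, with precoding | Unequal | $O(\gamma^{-3}\log(1/\gamma))$ | $H/\gamma$ |

For growing networks that satisfy (3) with $\beta=\infty$, Lemma 2 gives $\eta\le3(k/p)\sqrt{L/\alpha}$. If any two parameters differ by at least $\gamma_e$, then

$$H\le\sum_{i:\,p_i>p}\frac{2p}{p_i-p}\le\frac{2p(1+\ln L)}{\gamma_e},\qquad\text{so}\qquad\eta\le\frac{2k(1+\ln L)}{\gamma_e\alpha}.$$

By Theorem 3, a precode cannot improve the leading term of the overhead when $\beta=\infty$.

For chunks of logarithmic size, $\tau$ is asymptotically the average number of chunks that contain a message vector in our patterns, as $\delta\to0$. When $2<\beta\le4$, it is optimal to place every vector in two chunks. Private vectors become useful once $\beta>4$. For example, $\tau(8)\approx1.56$, and two links with parameters $0.8$ and $0.9$ have $H\approx9.33$.

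Disjoint chunks cannot attain the decay $1/\alpha$, for the classical coupon-collector reason [5], [16]. Fix the network, and let $\alpha=\omega(\log k)$, $\alpha\le k^{1/5}$ and $q=k/\alpha$. Under Poisson traffic with load $\alpha+\sqrt{\alpha\ln q}$, each chunk independently has fewer than $\alpha$ packets on a worst link with probability $q^{-1/2+o(1)}$, by the moderate deviation estimate for the Poisson law. So w.h.p. some chunk is undecodable. By Lemma 6 and (5), for both types of traffic, the average overhead is w.h.p. at least

$$(1-o(1))\,\frac kp\sqrt{\frac{\ln q}\alpha}.$$

The last row of Table I in [2] states an average overhead of $O(kf(k)\log k/\alpha)$ for unequal parameters, where $f$ may grow arbitrarily slowly. For $\alpha\sim\ln^4k$ and $f(k)=\ln\ln k$, this contradicts the above bound. The derivation in [2] replaces the packet counts by their means, which removes the wait for the slowest chunk. Theorem 2 shows that overlaps recover the stated decay.

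Our results are asymptotic, and the constants of the construction, in particular $\ell$, are large. The lower bounds concern memoryless, time-invariant chunk selection, and say nothing about schedules that use time, buffer contents or feedback. For finite $\beta$, we have not determined whether non-uniform selection can lower the factor $\tau(\beta)$.
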